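# Sparse PCA below $k^2$ Samples: Optimal Communication and Superlinear Memory Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods on the Stiefel manifold are attractive for sparse PCA because they keep only a few iterates in memory. Their guarantees concern stationary points, and do not say whether so frugal a method can find the sparse component from as few samples as statistics requires. We answer this question in the spiked covariance model with dimension $d$, sparsity $k\le d^{1/5}$ and constant signal strength. In this model about $k$ samples determine the component, while known polynomial-time algorithms need about $k^2$. We prove, with no complexity assumption, that throughout this gap every interactive protocol among machines holding fewer than about $k$ samples each must exchange $\tilde\Omega(dk)$ bits. The bound is optimal, since $\tilde O(dk)$ bits suffice to transmit a large enough data set. At $k^2$ samples, the cost of the same testing problem falls to $\tilde O(d)$. Consequently, an algorithm making $T$ passes over $n$ samples with $S$ bits of memory needs $nTS=\tilde\Omega(dk^2)$ throughout the gap. In particular, a sample-optimal algorithm with few passes needs nearly enough memory to store its data.

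**Keywords:** Online Sparse PCA, Stiefel Manifold, Communication Complexity, Memory Lower Bounds, Statistical-Computational Gap

## 1. Introduction

Sparse principal component analysis (PCA) can be posed on the Stiefel manifold $\mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}: X^\top X=I_r\}$ as

$$\min_{X\in \mathrm{St}(d,r)}\ F(X):=\mathbb E\|Z-XX^\top Z\|^2+\mu\|X\|_1, \tag{1}$$

where the law of $Z$ is known only through independent samples $Z_1,\dots,Z_n$. An algorithm may access them in three ways.

- **Online case:** each sample is seen once.
- **Finite-sum case:** the samples are stored externally and read in several passes.
- **Distributed case:** the samples are divided among machines that exchange messages.

Wang, Ma and Xue (2022) introduced the Riemannian stochastic proximal gradient methods R-ProxSGD and R-ProxSPB, with (1) as their leading application. These methods store $O(dr)$ numbers. They reach an $\epsilon$-stationary point after $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ incremental first-order oracle (IFO) calls, respectively. The purpose of solving (1), however, is to find the sparse component, and a stationary point need not be correlated with it.

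We ask what finding the component costs, for any algorithm, in the spiked covariance model

$$Z\sim\mathcal N(0,\,I_d+\theta vv^\top),\qquad \|v\|=1,\quad \|v\|_0\le k. \tag{2}$$

Exhaustive search recovers $v$ from $O(k\log d/\theta^2)$ samples, but keeps all of them in one place. Diagonal thresholding keeps $O(d)$ numbers, but uses order $k^2\log d/\theta^2$ samples. We show that with fewer samples than diagonal thresholding needs, no amount of interaction or local computation is substantially cheaper than collecting the data for exhaustive search.

### 1.1 Related Works

Diagonal thresholding is due to Johnstone and Lu (2009). The thresholds $k$ and $k^2$ were studied by Amini and Wainwright (2009) and Berthet and Rigollet (2013). Evidence that the range between them is hard comes from reductions that assume the planted clique conjecture (Berthet and Rigollet, 2013; Brennan and Bresler, 2019), and from restricted algorithms such as low-degree polynomials (Ding et al., 2024). Streaming algorithms for sparse PCA were given by Yang and Xu (2015), Wang and Lu (2016) and Kumar and Sarkar (2024), under conditions on the initial point or the effective rank.

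Unconditional lower bounds are scarcer. Shamir (2014) and Dagan and Shamir (2018) treat one weakly correlated pair of coordinates, and Braverman et al. (2016) treat sparse means. Dudeja and Hsu (2024) use communication complexity to study the hard phase of tensor PCA. Rashtchian et al. (2021) treat a sub-Gaussian relaxation of sparse PCA, and note that they cannot implement the reductions needed for (2). Garg et al. (2026) give the first memory-sample tradeoff for (2), namely $nTS=\Omega(d^{0.99}/k)$ for small constant $\theta$. That bound does not constrain an algorithm that can store one iterate.

The closest result is in a recent preprint (arXiv:2612.42591). For sparse non-Gaussian component analysis, it gives memory lower bounds that approach $dk$ as more moments are matched with the Gaussian, and it deduces sample lower bounds polynomial in $k$. We therefore claim no priority for the bare $k^2$ barrier with one pass and small memory. Model (2) matches only the first moment, and to our knowledge no lower bound of order $dk$ was known for it, for either memory or communication.

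| Samples | Total communication | Memory, polylogarithmically many passes |
|---|---|---|
| $n\approx k$ | $\tilde\Theta(dk)$ | $\tilde\Theta(dk)$ |
| $k\ll n\ll k^2$ | $\tilde\Theta(dk)$ | $\tilde\Omega(dk^2/n)$ and $\tilde O(dk)$ |
| $n\gg k^2$ | $\tilde O(d)$ | $\tilde O(d)$ |

*Table 1: Bits needed to detect the spikes of Definition 5, for constant $\theta$ and machines with $k/\mathrm{polylog}(d)$ samples each. The lower bounds are proved here. The upper bounds come from classical methods.*

### 1.2 Our Contributions

(i) We determine the interactive communication complexity of sparse PCA below $k^2/\theta^2$ samples. It is $\tilde\Theta(dk/\theta^2)$, for both detection and estimation (Theorem 6 and Proposition 7). The conjectured computational threshold appears as a provable jump in communication; see Table 1.

(ii) We deduce a superlinear, multi-pass memory lower bound (Theorem 9). For constant $\theta$ it is tight at both ends of the gap.

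(iii) We bound from below the number of samples or iterations that any method with $O(dr)$ storage needs to solve (1) to constant accuracy (Corollary 11).

**Remark 1.** Several ideas in the proof have earlier sources. Strong data processing under communication constraints was developed by Braverman et al. (2016), among others. That a correlation $\rho$ costs about $\rho^{-2}$ bits to detect is a theorem of Hadar et al. (2019). Adding one coordinate at a time is the idea of the cavity method (Talagrand, 2011), and conditioning on some coordinates to decouple the others is pinning (Montanari, 2008). The entropy-constrained Rademacher bound follows Meir and Zhang (2003). Our main addition is the potential (6) and the induction that controls it.

**Organization.** Section 2 defines the models. Section 3 states the results, Section 4 applies them to (1), and Section 5 concludes. The main proofs are in the appendix.

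## 2. Preliminaries

We write $L=\log d$ for the natural logarithm of $d$, and $\rho=\sqrt{\theta/k}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Relative entropy is $D(\cdot\|\cdot)$, and $\nu[f]$ is the integral of $f$ under $\nu$.

**Definition 2 (Protocol).** The samples are divided among machines in a fixed way. The machines write bits on a common blackboard. The next speaker is determined by the blackboard, and each bit is a measurable function of the blackboard, the speaker's samples and random coins. A *$B$-bit protocol* writes at most $B$ bits in total. Its output is a function of the final transcript $\Pi$ and the coins.

**Definition 3 (Streaming algorithm).** An *$(n,T,S)$-algorithm* makes $T$ passes over $Z_1,\dots,Z_n$ and keeps $S$ bits between consecutive samples. Each update is an arbitrary measurable function of the memory, the current sample, the time and a random string, which is stored for free. The output is a function of the final memory and the random string.

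Neither model restricts running time.

**Assumption 4.** We have $0<\theta\le1$ and $d\ge\max\{d_0,\,k^5/\theta^2\}$, where $d_0$ is a sufficiently large absolute constant.

Let $N=\lfloor d/k\rfloor$, and define blocks $I_j=\{(j-1)N+1,\dots,jN\}$ for $j=1,\dots,k$.

**Definition 5 (Blind algorithm).** Draw $\sigma$ uniformly from $I_1\times\dots\times I_k$, and let $v_\sigma=k^{-1/2}\sum_j e_{\sigma_j}$. The *planted model* is (2) with $v=v_\sigma$, and the *null model* is $\mathcal N(0,I_d)$. An algorithm is *blind* if the following holds for its type of output.

(i) If it outputs a decision, its acceptance probabilities in the two models differ by at most $210/L$.

(ii) If it outputs $\hat X\in\mathrm{St}(d,r)$, then in the planted model
$$\mathbb E\|\hat X^\top v_\sigma\|\le 6\sqrt{kr/d}+210/L.$$

## 3. Lower Bounds for Sparse PCA

### 3.1 The Main Framework

Write a planted sample as $\sqrt\theta\,g\,v_\sigma$ plus standard Gaussian noise, where the latent factor $g$ is standard normal. We pass from the null model to the planted model by planting $\sigma_1,\dots,\sigma_k$ one at a time. Along the way we track how much information the transcript holds about the latent factors. Two estimates drive the argument.

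First, a newly planted coordinate has correlation about $\rho$ with the factors. The protocol cannot notice it while the tracked information is well below $\rho^{-2}$.

Second, an unnoticed coordinate receives only an average share $B/d$ of the communication. Planting it therefore adds only about $\rho^2B/d$ to the tracked information.

Each estimate supplies the hypothesis of the other. After $k$ steps the information is about $\theta B/d$, which is below $\rho^{-2}$ precisely when $B<dk/\theta^2$.

### 3.2 The Distributed Case

**Theorem 6.** *Let Assumption 4 hold. Suppose that $n$ samples are divided among any number of machines, each holding at most $k/(\theta L^9)$ of them. If*
$$n\le\frac{k^2}{4\theta^2L^{14}}\qquad\text{and}\qquad B\le\frac{dk}{\theta^2L^5},$$
*then every $B$-bit protocol is blind.*

The matching upper bounds are classical, apart from counting bits. Say that an algorithm *succeeds* if, with probability at least $1-1/d$, it decides correctly between the null model and (2), and under (2) returns a $k$-sparse unit vector $\hat v$ with $\langle \hat v,v\rangle^2\ge0.9$.

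**Proposition 7.** *Let Assumption 4 hold, and put $n_1=\lceil CkL/\theta^2\rceil$ and $n_2=\lceil Ck^2L/\theta^2\rceil$.*

*(i) Storing or transmitting $n_1$ samples, with $O(dkL^2/\theta^2)$ bits in all, suffices to succeed for every $v$.*

*(ii) One pass over $n_2$ samples with $O(dL)$ bits of memory suffices to succeed for every $v$.*

*(iii) If $m$ machines hold $n_2$ samples in total, then $O(mdL/k)$ bits suffice to distinguish the planted model from the null model, with error probability at most $1/d$.*

**Remark 8.** For constant $\theta$, all three resource conditions of Theorem 6 are sharp up to logarithms. A machine with $n_1$ samples solves the problem alone. Part (i) attains the bound on $B$. With $n_2$ samples on machines of the largest permitted size, part (iii) uses only $\tilde O(d)$ bits.

### 3.3 The Online and Finite-Sum Cases

**Theorem 9.** *Let Assumption 4 hold. Every $(n,T,S)$-algorithm with*
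$$\Big(n+\frac k\theta\Big)\Big(1+\frac{\theta\,TS}{d}\Big)\le\frac{k^2}{4\theta^2L^{14}} \tag{3}$$
*is blind.*

**Remark 10.** Let $\theta$ be constant and $k\le n\le ck^2/L^{14}$. Theorem 9 says that success requires $TS=\tilde\Omega(dk^2/n)$. At $n=\tilde O(k)$ this is the size of the entire data set, up to logarithms. At $S=\tilde O(d)$ it is a lower bound of $\tilde\Omega(k^2/n)$ passes.

## 4. Application to Online Sparse PCA

R-ProxSGD and R-ProxSPB keep a constant number of $d\times r$ matrices between samples. With fresh samples they make a single pass, and $n$ is at most the number of IFO calls. In the finite-sum case each iteration can be carried out in one pass, whatever the batch size. The same is true of each gradient step of the deterministic method ManPG (Chen et al., 2020). The following corollary covers all these methods when numbers are stored with $O(L)$ bits, for any step sizes, retraction or gradient estimator.

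**Corollary 11.** *Let Assumption 4 hold with $\theta=1$. Let $r\le k$, $0\le\mu\le1/(4\sqrt k)$ and $C_1\ge1$. If an $(n,T,S)$-algorithm has*
$$S\le C_1drL\qquad\text{and}\qquad (n+k)\,rT\le \frac{k^2}{8C_1L^{15}},$$
*then its output in the planted model satisfies $\mathbb E[F(\hat X)-\min F]\ge1/2$.*

*Proof.* On $\mathrm{St}(d,r)$ we have $F(X)=d+1-r-\|X^\top v_\sigma\|^2+\mu\|X\|_1$ and $\|X\|_1\ge r$. Compare $\hat X$ with the matrix whose columns are $v_\sigma$ and $r-1$ coordinate vectors outside its support. This gives $F(\hat X)-\min F\ge\frac34-\|\hat X^\top v_\sigma\|^2$. The hypotheses imply (3), so $\mathbb E\|\hat X^\top v_\sigma\|^2\le\mathbb E\|\hat X^\top v_\sigma\|\le\frac14$. ∎

By contrast, complete the vector from Proposition 7(i) with coordinate vectors. The result has objective gap at most $0.35$ with probability $1-1/d$, using $O(kL)$ samples.

## 5. Conclusion

Below the conjectured computational threshold of sparse PCA, the optimal distributed strategy is, up to logarithms, to collect enough raw data in one place. This forces a tradeoff among samples, passes and memory for every algorithm, including Riemannian proximal methods.

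Two questions remain open. Our proof needs $k\le d^{1/5}$ for constant $\theta$, while the $k^2$ threshold is expected to persist up to $k\approx\sqrt d$. Also, although the communication bound is tight across the gap, the memory bound is shown to be tight only at its ends. We expect that one pass needs $\tilde\Omega(dk)$ bits throughout.

## Appendix A. Auxiliary Definitions and Lemmas

We use convexity and the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}^2\le D/2$, and the Gibbs formula
$$\sup_p\{p[f]-tD(p\|\gamma)\}=t\log\gamma[e^{f/t}]\qquad(t>0).$$
Let $\Gamma$ denote the standard Gaussian measure on $\mathbb R^b$. The next three lemmas are known.

**Lemma 12** (Talagrand, 1996). *For every probability measure $q$ on $\mathbb R^b$, the quadratic Wasserstein distance satisfies $W_2(q,\Gamma)^2\le2D(q\|\Gamma)$. Hence every $\ell$-Lipschitz map $f$ from $\mathbb R^b$ to a Hilbert space satisfies*
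$$\|q[f]-\Gamma[f]\|\le\ell\sqrt{2D(q\|\Gamma)}.$$

**Lemma 13** (see Boucheron et al., 2013).

*(i) Let $U$ be a sum of independent centered variables bounded in absolute value by $a$, and let $V=\mathrm{Var}\,U$. Then $\mathbb P(|U|>t)\le2e^{-t^2/(2V+at)}$ for $t>0$, and $\mathbb Ee^{tU}\le e^{t^2V}$ for $|t|\le1/a$.*

*(ii) Let $y_1,\dots,y_N$ be i.i.d., let $\xi_i$ be independent uniform signs, and let every function in a class $\mathcal F$ take values in an interval of length $M$. Put $\Delta=\sup_{f\in\mathcal F}\frac1N\sum_i(f(y_i)-\mathbb Ef)$. Then*
$$\mathbb E\Delta\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\xi_if(y_i),\qquad \mathbb P(\Delta>\mathbb E\Delta+t)\le e^{-2Nt^2/M^2}.$$

**Lemma 14** (Contraction with an offset; Meir and Zhang, 2003). *Let $f_0,\dots,f_N$ be bounded real functions on a set, and let $\varphi$ be $\ell$-Lipschitz. Then*
$$\mathbb E\sup_x\Big\{f_0(x)+\sum_{i=1}^N\xi_i\varphi(f_i(x))\Big\}\le\mathbb E\sup_x\Big\{f_0(x)+\ell\sum_{i=1}^N\xi_if_i(x)\Big\}.$$

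## Appendix B. Necessary Lemmas for Proving Theorem 6

In this appendix Assumption 4 holds, the protocol is deterministic, and there are $m$ machines with $b$ samples each, where
$$1\le b\le\rho^{-2}L^{-9},\qquad m\le\rho^{-2}L^{-5},\qquad B\le dk/(\theta^2L^5). \tag{4}$$
Machine $l$ holds a matrix $Y^l\in\mathbb R^{b\times d}$ whose rows are its samples. Its $i$-th column is $Y_i^l$, and $Y^l_{>i}$ denotes the columns with index greater than $i$. We write $Y_i=(Y_i^1,\dots,Y_i^m)$.

Set
$$\delta=L^{-3},\qquad K=\rho^{-2}L^{-4},\qquad \epsilon=\frac1{kL},\qquad \epsilon_0=\frac1{kL^3},\qquad \eta=d^{-10}.$$
Assumption 4 and (4) give
$$\max\{k,L^9\}\le\rho^{-2}\le\sqrt d,\qquad N\ge \frac d{2k}\ge\frac{k^2}{2\rho^4},\qquad m\le \frac KL.$$
A quantity is *negligible* if it is at most $Ce^{-cL^2}$. For large $d_0$, it is smaller than any fixed negative power of $d$ used below.

### B.1 A bounded likelihood ratio

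Let $\mathrm{cl}(t)$ be $t$ clipped to $[-10\sqrt L,10\sqrt L]$. Let $\mathrm{rd}(t)$ be $\mathrm{cl}(t)$ rounded toward zero to a multiple of $1/d$. Both maps act on vectors coordinatewise. Let $\gamma$ be the image of $\Gamma$ under $\mathrm{rd}$, and let $\mathcal G$ be its finite support.

For $g$ in the cube $[-10\sqrt L,10\sqrt L]^b$, put
$$u(g,y)=\rho\langle g,y\rangle-\rho^2\|g\|^2/2.$$
Thus $e^{u(g,\cdot)}$ is the density of $\mathcal N(\rho g,I_b)$ with respect to $\Gamma$. Let $\tilde\psi$ be the exponential of $u$ after clipping $u$ to $[-\delta/4,\delta/4]$, and define
$$\psi(g,y)=1+\tilde\psi(g,y)-\Gamma[\tilde\psi(g,\cdot)].$$
A probability measure in place of an argument of $\psi$ denotes integration in that argument. By construction, $|\psi-1|\le\delta$ and $\psi(g,\Gamma)=1$.

**Lemma 15.** *For all $g\in\mathcal G$ and all probability measures $p$ on $\mathcal G$ and $q$ on $\mathbb R^b$:*

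*(a) $h:=\max_{g'\in\mathcal G}\log(1/\gamma(g'))\le CK/L^4$;*

*(b) $\|\psi(g,\cdot)-e^{u(g,\cdot)}\|_{L^2(\Gamma)}\le\eta$;*

*(c) $\|\psi(p,\cdot)-1\|^2_{L^2(\Gamma)}\le72\rho^2\,(1+D(p\|\gamma))$;*

*(d) $\|\psi(\cdot,q)-1\|^2_{L^2(\gamma)}\le8\rho^2D(q\|\Gamma)$.*

*Proof.* Every fibre of the scalar map $\mathrm{rd}$ contains an interval of length $1/d$ within distance $10\sqrt L+1$ of the origin. Its Gaussian measure is thus at least $d^{-C}$. So $h\le CbL$, which proves (a).

On the cube, $\rho\|g\|\le10L^{-4}$. Hence $\Gamma(|u(g,\cdot)|>\delta/4)$ is negligible, and the fourth moment of $e^u$ is bounded. By Hölder's inequality, $\|\tilde\psi-e^u\|_{L^2(\Gamma)}$ is negligible. The function $\psi-e^u$ is the centered version of $\tilde\psi-e^u$, so (b) follows.

Next, $|\tilde\psi(g,y)-\tilde\psi(g',y')|\le e^{\delta/4}|u(g,y)-u(g',y')|$. The measure $\gamma$ is centered with covariance at most $I_b$. Therefore $y\mapsto\psi(\cdot,y)$ is $2\rho$-Lipschitz into $L^2(\gamma)$, and Lemma 12 gives (d).

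For (c), note that
$$\|u(g,\cdot)-u(g',\cdot)\|_{L^2(\Gamma)}\le\rho(1+10L^{-4})\|g-g'\|.$$
Since centering is a contraction, $g\mapsto\psi(g,\cdot)$ is $2\rho$-Lipschitz from the cube into $L^2(\Gamma)$. Lift $p$ to the measure with density $(p/\gamma)\circ\mathrm{rd}$ with respect to $\Gamma$; its relative entropy is $D(p\|\gamma)$. Apply Lemma 12 to $g\mapsto\psi(\mathrm{cl}(g),\cdot)$ and use $\|\mathrm{rd}(g)-\mathrm{cl}(g)\|\le1$. This gives
$$\|\psi(p,\cdot)-\psi(\gamma,\cdot)\|_{L^2(\Gamma)}\le2\rho\big(\sqrt{2D(p\|\gamma)}+2\big).$$
For independent $g,g'\sim\gamma$, symmetry and $|\mathrm{rd}(t)|\le|t|$ give
$$\|\gamma[e^u]-1\|^2_{L^2(\Gamma)}=\big(\mathbb E\cosh(\rho^2g_1g_1')\big)^b-1\le(1-\rho^4)^{-b/2}-1\le\rho^2.$$
By (b), $\|\psi(\gamma,\cdot)-1\|_{L^2(\Gamma)}\le2\rho$. The triangle inequality proves (c). ∎

### B.2 The interpolating models

For $0\le j\le k$, define the model $P_j$ as follows. Draw $\sigma_a\in I_a$ uniformly for $a\le j$, and draw $g^1,\dots,g^m\sim\gamma$, all independently. Given these, the columns $Y_i^l$ are independent. The density of $Y_i^l$ with respect to $\Gamma$ is $\psi(g^l,\cdot)$ if $i\in\{\sigma_1,\dots,\sigma_j\}$, and is $1$ otherwise. Thus $P_0$ generates null data. We write $\mathbb E_j$ for expectation under $P_j$.

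**Lemma 16.** *The laws of $(\sigma,Y^1,\dots,Y^m)$ under $P_k$ and under the planted model are within $3/\sqrt d$ in total variation.*

*Proof.* In the planted model, $Y^l$ equals $\sqrt\theta\,G^lv_\sigma^\top$ plus standard Gaussian noise, with $G^l\sim\Gamma$. Two Gaussians with identity covariance have total variation distance at most the distance between their means. Replacing every $G^l$ by $\mathrm{rd}(G^l)$ therefore costs at most $2mb\,d^{-50}+\sqrt{mb}/d\le2/\sqrt d$. Replacing $e^u$ by $\psi$ in the $mk$ planted columns costs at most $mk\eta$, by Lemma 15(b). ∎

A *state of level $j$* is a tuple $s=(\pi,\sigma_1,\dots,\sigma_j)$, where $\pi$ is a transcript with $P_0(\pi)>0$. Other transcripts have probability zero in every model. Let $\nu_s$ be the conditional law of $P_j$ given $s$.

The inputs that produce $\pi$ form a product set $A^1_\pi\times\dots\times A^m_\pi$, since each written bit restricts only the speaker's input. Hence the pairs $W^l=(g^l,Y^l)$ are independent under $\nu_s$. Their laws are
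$$\nu_s^l(dg,dY)\ \propto\ \mathbf 1_{A_\pi^l}(Y)\prod_{a\le j}\psi(g,Y_{\sigma_a})\ \gamma(dg)\,\Gamma^{\otimes d}(dY).$$
For $i\in I_{j+1}$, write $\psi_i^l=\psi(g^l,Y_i^l)$ and $\Lambda_s(i)=\prod_l\nu_s[\psi_i^l]$. Then
$$P_{j+1}(s,i)=P_j(s)\,\frac{\Lambda_s(i)}N,\qquad \nu^l_{(s,i)}=\frac{\psi_i^l}{\nu_s[\psi_i^l]}\,\nu_s^l. \tag{5}$$

Our potential is the information about the latent factors when all columns beyond block $j$ are revealed:
$$\Phi(s)=\sum_{l=1}^m\Phi^l(s),\qquad \Phi^l(s)=\nu_s\big[D(p_s^l\|\gamma)\big],\qquad p_s^l=\nu_s\big(g^l\in\cdot\mid Y^l_{>jN}\big). \tag{6}$$
It is nonnegative, and it vanishes at level $0$.

### B.3 Typical blocks

Let $\mathcal P$ be the set of tuples $\mathbf p=(p^1,\dots,p^m)$ of probability measures on $\mathcal G$ with $\sum_lD(p^l\|\gamma)\le4K$. For $y=(y^1,\dots,y^m)\in(\mathbb R^b)^m$, put
$$U_{\mathbf p}(y)=\sum_l\big(\psi(p^l,y^l)-1\big),\qquad \lambda_{\mathbf p}(y)=\prod_l\psi(p^l,y^l)\le e^{U_{\mathbf p}(y)}.$$
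Call $(y_1,\dots,y_N)$ *typical* if, for every $\mathbf p\in\mathcal P$,
$$\frac1N\sum_i\Big(|U_{\mathbf p}(y_i)|-\frac1L\Big)_+\le\epsilon_0,\qquad \Big|\frac1N\sum_i\min\{\lambda_{\mathbf p}(y_i),e\}-1\Big|\le\epsilon_0. \tag{7}$$
Uniformity in $\mathbf p$ is what allows the protocol to depend arbitrarily on the block.

**Lemma 17.** *If $y_1,\dots,y_N$ are independent with law $\Gamma^{\otimes m}$, they are typical with probability at least $1-\eta^2$.*

*Proof.* Fix $\mathbf p\in\mathcal P$. Then $U_{\mathbf p}$ is a sum of independent centered terms bounded by $\delta$. By Lemma 15(c), its variance is
$$V\le72\rho^2(m+4K)\le360L^{-4}.$$
By Lemma 13(i), $\mathbb P(|U_{\mathbf p}|>1/L)$ is negligible. Also $|U_{\mathbf p}|\le m$, $\mathbb E\lambda_{\mathbf p}=1$ and $\mathbb E\lambda_{\mathbf p}^2\le e^V$. Since $\lambda_{\mathbf p}>e$ implies $U_{\mathbf p}>1$, the Cauchy–Schwarz inequality shows that $\mathbb E(\lambda_{\mathbf p}-e)_+$ is negligible. Thus both inequalities in (7) hold with expectations in place of averages and with $\epsilon_0/3$ in place of $\epsilon_0$.

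It remains to bound the uniform deviations of the three classes $(|U_{\mathbf p}|-1/L)_+$ and $\pm\min\{\lambda_{\mathbf p},e\}$. Each is obtained by applying a fixed $e$-Lipschitz function to $\sum_l\varphi(\psi(p^l,y^l))$, where $\varphi(x)$ is $x-1$ or $\log x$. Both choices of $\varphi$ are $2$-Lipschitz on $[1-\delta,1+\delta]$. By Lemmas 13(ii) and 14, each expected deviation is at most $2e\mathfrak R$, where
$$\mathfrak R=\mathbb E\sup_{\mathbf p\in\mathcal P}\frac1N\sum_i\xi_i\sum_l\varphi\big(\psi(p^l,y_i^l)\big).$$
For $t>0$, relax the entropy constraint with multiplier $t$. Then apply Lemma 14, the Gibbs formula and Jensen's inequality in turn:
$$
\begin{aligned}
\mathfrak R&\le4Kt+\sum_l\mathbb E\sup_p\Big\{\frac2N\sum_i\xi_i\big(\psi(p,y_i^l)-1\big)-tD(p\|\gamma)\Big\}\\
&=4Kt+t\sum_l\mathbb E\log\gamma\Big[\exp\Big(\frac2{tN}\sum_i\xi_i\big(\psi(\cdot,y_i^l)-1\big)\Big)\Big]\\
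&\le4Kt+\frac{2m\delta^2}{tN}.
\end{aligned}
$$
Optimizing $t$ gives
$$2e\mathfrak R\le C\delta\sqrt{Km/N}\le \frac{C\delta}{kL^4}\le\frac{\epsilon_0}3.$$
All the functions take values in intervals of length $3m$, and $N\epsilon_0^2/m^2\ge L^4/2$. By Lemma 13(ii), each deviation exceeds its mean by $\epsilon_0/3$ with negligible probability. ∎

### B.4 Planting one more coordinate

Call a state $s$ of level $j<k$ *regular* if
$$\Phi(s)\le K\qquad\text{and}\qquad \nu_s\big((Y_i)_{i\in I_{j+1}}\text{ is not typical}\big)\le\eta.$$
The next lemma is the first estimate of Section 3.1. From a regular state, planting a random coordinate barely changes the probability of the state or the conditional law of any one machine's variables.

**Lemma 18.** *For each regular state $s$ of level $j$ there is a set $G_s\subseteq I_{j+1}$ on which $\Lambda_s\le2$, with the following property. For every $l$, the function of $W^l$ given by*
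$$R_s^l=\frac1N\sum_{i\in G_s}\Lambda_s(i)\frac{\psi_i^l}{\nu_s[\psi_i^l]}$$
*satisfies $0\le R_s^l\le3$ and*
$$\nu_s\big[(|R_s^l-1|-\epsilon)_+\big]\le5\eta. \tag{8}$$
*In particular,*
$$\Big|\frac1N\sum_{i\in G_s}\Lambda_s(i)-1\Big|\le2\epsilon. \tag{9}$$

*Proof.* Write $I=I_{j+1}$ and $\mathbf p=(p_s^1,\dots,p_s^m)$. All probabilities in this proof are under $\nu_s$.

*Step 1: the entropy is concentrated.* The variables $D^l=D(p_s^l\|\gamma)$ are independent, lie in $[0,h]$, and have total mean at most $K$. Since $e^x\le1+2x$ on $[0,1]$, we have $\nu_s[\exp(\sum_lD^l/h)]\le e^{2K/h}$. By Lemma 15(a),
$$\nu_s\Big(\sum_lD^l>3K\Big)\le e^{-K/h}\le\eta.$$
Let $\mathcal B$ be the event that $\sum_lD^l>3K$ or that $(Y_i)_{i\in I}$ is not typical. Then $\nu_s(\mathcal B)\le2\eta$.

*Step 2: choice of $G_s$.* Put $U_i=U_{\mathbf p}(Y_i)$ and
$$G_s=\{i\in I:\ \nu_s[|U_i|]\le2/L\}.$$
Every other $i\in I$ has $\nu_s[(|U_i|-1/L)_+]>1/L$. The first inequality in (7) holds outside $\mathcal B$, so
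$$\frac{|I\setminus G_s|}N\le L(\epsilon_0+2\eta m)\le\frac2{kL^2}. \tag{10}$$
The column $Y_i^l$ is part of $Y^l_{>jN}$, so $\psi(p_s^l,Y_i^l)=\nu_s[\psi_i^l\mid Y^l_{>jN}]$. Consequently $\Lambda_s(i)\le\exp(\nu_s[U_i])\le2$ on $G_s$. This also gives $R_s^l\le3$.

*Step 3: tails on $G_s$.* Fix $i\in G_s$. Then $\bar U=U_i-\nu_s[U_i]$ is a sum of independent centered terms bounded by $2\delta$, and $\nu_s[|\bar U|]\le4/L$. By Hölder's inequality, its variance $V$ satisfies
$$V^3\le\nu_s[|\bar U|]^2\,\nu_s[\bar U^4]\le16L^{-2}(3V^2+4\delta^2V).$$
Since $\delta\le1/L$, it follows that $V\le50/L^2$. Apply Lemma 13(i) with $t=L^2/200$ to get
$$\nu_s\big[e^{U_i}\mathbf 1\{U_i>\tfrac12\}\big]\le\exp\Big(-\frac{t-1}2+\frac{2t}L+\frac{50t^2}{L^2}\Big)=\exp\Big(\frac12+\frac L{100}-\frac{L^2}{800}\Big). \tag{11}$$
This quantity is negligible.

*Step 4: revealing one machine.* Fix $l$. Let $\mathbf p'$ be $\mathbf p$ with its $l$-th entry replaced by the point mass at $g^l$. This adds at most $h\le K$ to the total relative entropy, so $\mathbf p'\in\mathcal P$ outside $\mathcal B$. Put
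$$\lambda_i=\lambda_{\mathbf p'}(Y_i),\qquad M=\frac1N\sum_{i\in G_s}\lambda_i.$$
Since the machines are independent, $\nu_s[M\mid W^l]=R_s^l$.

We have $\lambda_i\le e^{U_i+2\delta}$, so (11) gives $\nu_s[(\lambda_i-e)_+]\le\eta$ for $i\in G_s$. The second inequality in (7), together with (10), gives
$$|M-1|\le\epsilon_0+2\cdot\mathbf 1_{\mathcal B}+\frac{2e}{kL^2}+\frac1N\sum_{i\in G_s}(\lambda_i-e)_+.$$
As $\epsilon_0+2e/(kL^2)\le\epsilon$, we obtain $\nu_s[(|M-1|-\epsilon)_+]\le5\eta$. Jensen's inequality yields (8). Taking the mean of $R_s^l$ yields (9). ∎

For the second estimate of Section 3.1, we measure what the transcript says about one column under the null model. Define
$$\bar q_i^{\,l}=P_0\big(Y_i^l\in\cdot\mid\Pi,\,Y^l_{>i}\big),\qquad \alpha_i^l=\big(\psi(g^l,\bar q_i^{\,l})-1\big)^2.$$
Each $\alpha_i^l$ is a fixed function of $(\Pi,W^l)$ with values in $[0,1]$.

**Lemma 19.** *Every regular state $s$ of level $j$ satisfies*
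$$\frac1N\sum_{i\in G_s}\Lambda_s(i)\,\Phi(s,i)\le\Phi(s)+3\epsilon K+\frac6N\sum_{l=1}^m\sum_{i\in I_{j+1}}\nu_s[\alpha_i^l].$$

*Proof.* Fix $l$ and omit it from $g^l,Y^l,\psi_i^l,R_s^l,\bar q_i^{\,l},\alpha_i^l$. Let $Y'=Y_{>(j+1)N}$, and put
$$\iota=\log\frac{\nu_s(g\mid Y')}{\gamma(g)},\qquad \chi_i=\nu_s[\psi_i\mid g,Y'],\qquad\bar\chi_i=\nu_s[\psi_i\mid Y'].$$
By (5), $\nu_{(s,i)}(g\mid Y')=\nu_s(g\mid Y')\chi_i/\bar\chi_i$. Therefore
$$\nu_s[\psi_i]\,\Phi^l(s,i)=\nu_s[\psi_i\iota]+\nu_s\Big[\chi_i\log\frac{\chi_i}{\bar\chi_i}\Big].$$
Since $\log x\le x-1$, the last term is at most
$$\nu_s\big[(\chi_i-\bar\chi_i)^2/\bar\chi_i\big]\le\nu_s[(\chi_i-1)^2]/(1-\delta).$$
Multiply by $\Lambda_s(i)/(N\nu_s[\psi_i])$ and sum over $G_s$:
$$\frac1N\sum_{i\in G_s}\Lambda_s(i)\Phi^l(s,i)\le\nu_s[R_s\iota]+\frac3N\sum_{i\in I_{j+1}}\nu_s[(\chi_i-1)^2]. \tag{12}$$

*The first term of (12).* Convexity of relative entropy gives $\nu_s[\iota]\le\Phi^l(s)$. Moreover $\iota\le h$ and $\nu_s[e^{-\iota}]\le1$, so $\nu_s(\iota<-t)\le e^{-t}$ for $t>0$. Hence
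$$\nu_s[|\iota|]\le\Phi^l(s)+2,\qquad \nu_s[\iota^2]^{1/2}\le h+2.$$
By (8), the bound $|R_s-1|\le2$ and the Cauchy–Schwarz inequality,
$$\nu_s[R_s\iota]\le\Phi^l(s)+\epsilon(\Phi^l(s)+2)+\sqrt{10\eta}\,(h+2)\le(1+\epsilon)\Phi^l(s)+3\epsilon. \tag{13}$$

*The second term of (12).* Let $q_i=\nu_s(Y_i\in\cdot\mid g,Y_{>i})$. For $i\in I_{j+1}$, the columns $Y_{>i}$ include $Y'$. The inequalities of Jensen and Pinsker therefore give
$$\nu_s[(\chi_i-1)^2]\le\nu_s\big[(\psi(g,q_i)-1)^2\big]\le2\nu_s[\alpha_i]+2\nu_s[D(q_i\|\bar q_i)].$$
The law of $Y$ given $g$ under $\nu_s$ has density at most $((1+\delta)/(1-\delta))^j\le e^k$ with respect to $P_0(Y\in\cdot\mid\Pi=\pi)$. The chain rule, applied to the columns in decreasing order, gives
$$\sum_{i=1}^d\nu_s[D(q_i\|\bar q_i)]\le k.$$
Thus the second term of (12) is at most $\frac6N\sum_{i\in I_{j+1}}\nu_s[\alpha_i]+6k/N$.

Combine this with (13) and sum over $l$. The error terms total at most $\epsilon K+3m\epsilon+6mk/N\le3\epsilon K$. ∎

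## Appendix C. Proof of Theorem 6

*Reduction to (4).* Condition on all coins, so that the protocol is deterministic. Let $b^*=\rho^{-2}L^{-9}$, which is at least $1$ if there are any samples. Repeatedly merge two machines that each hold at most $b^*/2$ samples. At most $2n/b^*+1\le\rho^{-2}L^{-5}$ machines remain. Give them extra samples, which they ignore, until each has $b=\lfloor b^*\rfloor$. Now (4) holds.

*Surviving states.* Let $\mathcal A_0$ contain all states of level $0$. Given $\mathcal A_j$, let $\mathcal R_j$ be the set of its regular members, and put
$$\mathcal A_{j+1}=\{(s,i):s\in\mathcal R_j,\ i\in G_s\}.$$
Define
$$w_j=P_j(\mathcal A_j),\qquad f_j=P_j\big(\{s\in\mathcal A_j:\Phi(s)>K\}\big),\qquad \phi_j=\mathbb E_j[\Phi\,\mathbf 1_{\mathcal A_j}].$$
Under $P_j$, the columns in $I_{j+1}$ are independent standard Gaussians. By Lemma 17 and Markov's inequality, the second condition of regularity fails with $P_j$-probability at most $\eta$. Hence (5) and (9) give
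$$w_{j+1}\ge(1-2\epsilon)P_j(\mathcal R_j)\ge w_j-f_j-\eta-2\epsilon. \tag{14}$$
The states counted in $f_j$ contribute at least $Kf_j$ to $\phi_j$ and have no successors. So (5) and Lemma 19 give
$$\phi_{j+1}\le \phi_j-Kf_j+3\epsilon K+\frac6N\sum_l\sum_{i\in I_{j+1}}\mathbb E_j[\alpha_i^l\mathbf 1_{\mathcal A_j}]. \tag{15}$$

*Transfer to the null model.* Let $\alpha$ be any function of $(\Pi,W^l)$ with values in $[0,1]$. By (5) and (8),
$$\mathbb E_{j+1}[\alpha\mathbf 1_{\mathcal A_{j+1}}]=\sum_{s\in\mathcal R_j}P_j(s)\,\nu_s[R_s^l\alpha]\le(1+\epsilon)\,\mathbb E_j[\alpha\mathbf 1_{\mathcal A_j}]+5\eta.$$
Since $(1+\epsilon)^k\le2$, induction yields
$$\mathbb E_j[\alpha\mathbf 1_{\mathcal A_j}]\le2\,\mathbb E_0\alpha+10k\eta\qquad(0\le j\le k). \tag{16}$$

*The communication budget.* Under $P_0$, the factor $g^l$ is independent of $(\Pi,Y^l)$. Given $\Pi$, the matrix $Y^l$ has law $\Gamma^{\otimes d}$ conditioned on $A_\Pi^l$. Lemma 15(d) and the chain rule give
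$$
\begin{aligned}
\sum_l\sum_{i=1}^d\mathbb E_0\alpha_i^l&\le8\rho^2\sum_l\sum_{i=1}^d\mathbb E_0D(\bar q_i^{\,l}\|\Gamma)\\
&=8\rho^2\,\mathbb E_0\sum_l\log\frac1{\Gamma^{\otimes d}(A^l_\Pi)}\le8\rho^2B.
\end{aligned}\tag{17}
$$
The last expectation is the entropy of $\Pi$, which takes at most $2^B$ values.

*Most states survive.* Sum (15) over $j$, and use $\phi_0=0$, $\phi_k\ge0$, (16) and (17):
$$K\sum_{j<k}f_j\le\frac{3K}L+\frac{96\rho^2B}N+60mk^2\eta.$$
By (4), $\rho^2B/N\le2K/L$. Thus $\sum_jf_j\le196/L$, and (14) gives
$$w_k\ge1-200/L. \tag{18}$$

*A comparison law.* Define a law $Q$ on states of level $k$ as follows. Draw $\Pi$ from the null model, and then draw $\sigma_1,\dots,\sigma_k$ in order. If the current state $s$ belongs to $\mathcal R_j$, choose $\sigma_{j+1}\in G_s$ with probability proportional to $\Lambda_s$. Otherwise choose it uniformly in $I_{j+1}$.

By Lemma 18, each index is chosen with conditional probability at most $3/N$. By (5) and (9), every $s\in\mathcal A_k$ satisfies
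$$P_k(s)\le(1+2\epsilon)^kQ(s)\le e^{2/L}Q(s).$$
Together with (18), this gives $P_k(E)\le Q(E)+203/L$ for every set $E$ of states of level $k$. By Lemma 16, the law of $(\Pi,\sigma)$ in the planted model is within $204/L$ of $Q$ in total variation.

Under $Q$ the transcript has exactly its null law. This proves Definition 5(i).

For (ii), let $\hat X_{i,:}$ denote row $i$ of the output, which is a function of $\Pi$. Since $Q(\sigma_j=i\mid\Pi)\le3/N$,
$$\mathbb E_Q\big[\|\hat X^\top v_\sigma\|\ \big|\ \Pi\big]\le\frac3{N\sqrt k}\sum_{i=1}^d\|\hat X_{i,:}\|\le\frac{3\sqrt{dr}}{N\sqrt k}\le6\sqrt{\frac{kr}d}.$$
The quantity $\|\hat X^\top v_\sigma\|$ lies in $[0,1]$, so its mean in the planted model is larger by at most $204/L$. Averaging over the coins completes the proof. ∎

## Appendix D. Proof of Theorem 9

We use the standard simulation of Alon et al. (1999). Condition (3) implies $k/\theta\ge4L^{14}$, so
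$$b:=\Big\lfloor \frac k{\theta L^9}\Big\rfloor\ge \frac k{2\theta L^9}.$$
Cut the stream into $m=\lceil n/b\rceil$ consecutive pieces of at most $b$ samples, and give each piece to one machine. In every pass, each machine runs the algorithm on its piece and writes the resulting memory on the blackboard. The random string is shared. By (3), the number of bits written is
$$mTS\le\frac{2\theta L^9}k\Big(n+\frac k\theta\Big)TS\le\frac{dk}{\theta^2L^5}.$$
Condition (3) also implies the bound on $n$ in Theorem 6. That theorem now applies. ∎

## Appendix E. Proof of Proposition 7

Let $\Sigma$ be the population covariance, so that $\|\Sigma\|_{\mathrm{op}}\le2$, and let $\hat\Sigma$ be the empirical covariance of $n$ samples. For a fixed index set $J$ and $|J|+t\le n$,
$$\|\hat\Sigma_{JJ}-\Sigma_{JJ}\|_{\mathrm{op}}\le C\sqrt{(|J|+t)/n} \tag{19}$$
with probability at least $1-2e^{-t}$ (Vershynin, 2018, Section 4.7). Except with negligible probability, all sample entries have magnitude at most $d$. Rounding them to $O(L)$ bits then changes each entry of $\hat\Sigma$ by at most $d^{-3}$. The tolerances below include this error.

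(i) Apply (19) with $n_1$ samples, and take a union bound over the at most $d^k$ sets of size $k$. All the corresponding submatrices are accurate to $\theta/40$. Maximize $x^\top\hat\Sigma x$ over $k$-sparse unit vectors. The maximum is at most $1+\theta/40$ in the null model and at least $1+39\theta/40$ under (2). In the latter case the maximizer has $\langle\hat v,v\rangle^2\ge0.95$.

(ii) Use half of the samples to estimate every diagonal entry within $\theta/(40k)$, and let $J$ index the $k$ largest estimates. Under (2), comparison with a set of size $k$ containing the support gives $\|v_J\|^2\ge0.95$. Use the other half to estimate $\Sigma_{JJ}$ within $\theta/40$, which takes $k^2\le d$ counters. The top eigenvalue of this estimate separates the hypotheses, and its top eigenvector has $\langle\hat v,v\rangle^2\ge0.9$.

(iii) Each machine writes its sums of squares for the $N$ coordinates in $I_1$. These determine every variance in $I_1$ within $\theta/(40k)$. In the null model all these variances equal $1$, while in the planted model one of them equals $1+\theta/k$. ∎
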